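# THE STATISTICAL COST OF FINDING COORDINATES FOR UNBOUNDED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function with tall spikes is harder to orient than its entropy suggests. We study regression on $f(x)=g(W^\top x)$, where $W\in\mathrm{St}(d,k)$ is unknown and $g$ lies in the unit ball of $B^s_{p,q}(\mathbb R^k)$. Let $m=k(d-k)$ and $\delta=\min\{1,m/n\}$. For Gaussian design, $p=2$ and $s>k/2$, the minimax squared risk is known to be of order $n^{-2s/(2s+k)}+\delta\log(e/\delta)$. We determine the risk for all $0<p,q\le\infty$, all $s>k(1/p-1/2)_+$, and every isotropic log-concave design. The known formula holds for $s\ge k/p$, including the critical case in which links may be unbounded. For $s<k/p$ it fails, and the rate is
$$n^{-2s/(2s+k)}+\delta^{\,1+2s/k-2/p}.$$
The upper and lower bounds match for every $n$ and $d>k$, with no logarithmic gap and with constants independent of $d$ and of the design. The new term is present even without noise. The local entropy has the same form on both sides of the threshold and does not detect it.

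## 1 INTRODUCTION

When a regression function of $d$ variables depends on only $k$ linear combinations of them, an estimator must fit a link on $\mathbb R^k$ and find the subspace on which it acts. Anonymous (2026, Theorem 4) priced both tasks. For Gaussian design and links in the unit ball of $B^s_{2,q}(\mathbb R^k)$, the minimax risk is of order
$$n^{-2s/(2s+k)}+\delta\log(e/\delta),\qquad \delta=\min\{1,m/n\},\quad m=k(d-k),\tag{1}$$
uniformly in $d$. That theorem requires $s>k/2$, which makes the links bounded and continuous. It excludes links with jumps, and it excludes the Sobolev ball $H^1$ as soon as $k\ge2$.

Two questions remain. How far does (1) extend? What replaces it when it fails? We answer both for every Besov ball that is locally compact in $L_2$, and for every isotropic log-concave design (Theorem 2):
$$\boxed{\;R_n^\star\asymp n^{-\frac{2s}{2s+k}}+\begin{cases}\delta\log(e/\delta),& s\ge k/p,\\[2pt] \delta^{\,1+2s/k-2/p},& s<k/p.\end{cases}\;}\tag{2}$$

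**How far does the logarithmic law extend?** The local entropy of the class is of order $\epsilon^{-k/s}+m\log(1/\epsilon)$ throughout the parameter range (Theorem 1). The bound (1) therefore always holds for a truncated squared loss. For $s>k/p$ the truncation is harmless because the links are bounded. For $s=k/p$ they may be unbounded, but their oscillation is controlled on every line segment. This is enough to remove the truncation (Proposition 3).

**What happens below the threshold?** A link may now concentrate in a narrow, tall spike. Observations that miss the spike see only noise. Each one that hits it reveals at most $k$ linear measurements of $W$, however tall the spike is. A spike of probability about $m/n$ is thus hit too rarely to be located, and its squared norm is the new term in (2).

For $p=2$ and $s<k/2$, the sample size needed for risk $\epsilon^2$ becomes
$$n\asymp\epsilon^{-k/s}\,(\epsilon^{-2}+m).$$
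The dimension of the subspace parameter now multiplies the entropy of the link. For example, take $H^1$ links with $k=4$ and $d\asymp\sqrt n$. Formula (1) would predict the known-subspace risk $n^{-1/3}$, but the true risk is $n^{-1/4}$.

The main difficulty is the matching upper bound. We build a separate estimator for each amplitude of error, remove the logarithm from its error probability by a median of three, and combine these estimators pointwise.

## 2 SETUP: LINKS, DESIGNS AND THE CRITICAL SMOOTHNESS

Fix $k\ge1$, $0<p,q\le\infty$ and
$$s>k(1/p-1/2)_+ .\tag{3}$$
This is the condition for $B^s_{p,q}$ to embed compactly in $L_2$ on a ball. Let $\mathcal G$ be the unit ball of $B^s_{p,q}(\mathbb R^k)$ in the usual Littlewood–Paley quasi-norm. For $d>k$, put $\mathrm{St}(d,k)=\{W\in\mathbb R^{d\times k}:W^\top W=I_k\}$ and
$$\mathcal F=\{x\mapsto g(W^\top x):\ g\in\mathcal G,\ W\in\mathrm{St}(d,k)\}.$$

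**Observations.** We observe $Y_i=f(X_i)+\xi_i$ for $i\le n$. The $X_i$ are independent, with a log-concave law $P$ on $\mathbb R^d$ of mean zero and identity covariance. The errors $\xi_i\sim N(0,\sigma^2)$ are independent of each other and of the design. Unless stated otherwise, $\sigma>0$ is fixed. Write $\|\cdot\|$ for the norm of $L_2(P)$, and
$$R_n^\star=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

**Notation.** With $m$ and $\delta$ as in (1), set
$$a_n=n^{-\frac{2s}{2s+k}},\qquad L=\log(e/\delta),\qquad \theta=\frac kp-s,\qquad \kappa=1-\frac{2\theta}k=1+\frac{2s}k-\frac2p .$$
By (3), $\theta<k/2$, so $\kappa>0$. When $\theta>0$ we have $\kappa<1$, and we write $r=k/\theta>2$. All constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(k,s,p,q,\sigma)$.

## 3 ENTROPY AND THE LOGARITHMIC LAW

### 3.1 A compactly supported subspace witness

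Split $x=(x_1,\dots,x_k,x')$, with $x'\in\mathbb R^{d'}$ and $d'=d-k$. Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one for $|z|\le1/2$ and zero for $|z|\ge1$. For $v\in\mathbb R^{d'}$ and $R\ge1$, define
$$Z_v(x)=(x_1+\langle v,x'\rangle,x_2,\dots,x_k),\qquad f_v(x)=c_wR^\theta\chi\big(RZ_v(x)\big).$$

**Proposition 1 (witness).** *There are constants $c_w>0$ and $C_*,K\ge1$ such that, for every $R\ge1$:*

*(a) $f_v\in\mathcal F$ and $\|f_v\|^2\asymp R^{-k\kappa}$ whenever $|v|\le4$;*

*(b) $P\{|Z_v|\le1/R\}\le C_*R^{-k}$ for every $v$;*

*(c) $\|f_v-f_{v'}\|^2\gtrsim R^{-k\kappa}$ whenever $|v|,|v'|\le4$ and $|v-v'|\ge K/R$.*

The proof is in Appendix B. The idea of narrowing a ridge bump to obtain a local packing comes from Anonymous (2026). We need compact support and an affine parameter $v$ for the argument of Section 4.1.

### 3.2 Local entropy and truncated risk

**Theorem 1 (entropy).** *Let $H(\epsilon)=\epsilon^{-k/s}+m\log(e/\epsilon)$. There are $c,C,\epsilon_0>0$ with the following properties.*

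*(i) For $0<\epsilon\le1$, the class $\mathcal F$ contains an $\epsilon$-net of log-cardinality at most $CH(\epsilon)$. The net does not depend on $P$.*

*(ii) For $0<\epsilon\le\epsilon_0$, the set $\mathcal F\cap\{\|f\|\le\epsilon\}$ contains a $c\epsilon$-separated subset of log-cardinality at least $\max\{cH(\epsilon),\log16\}$.*

Fano's inequality and least squares on the net give the following (Appendix C).

**Proposition 2 (entropy bounds on the risk).** *We have $R_n^\star\gtrsim a_n+\delta L$. There is an estimator $\hat f_0$ with values in $\mathcal F$, not depending on $P$, such that*
$$\sup_{f\in\mathcal F}\mathbb E\int\min\{(\hat f_0-f)^2,1\}\,dP\lesssim a_n+\delta L .$$

At the critical smoothness, the truncation costs only a constant.

**Proposition 3 (critical links).** *If $s=k/p$, then for all $f_1,f_2\in\mathcal F$,*
$$\|f_1-f_2\|^2\lesssim\int\min\{(f_1-f_2)^2,1\}\,dP .$$

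Appendix D shows that $f_1-f_2$ has bounded variance on every convex body. It then applies a stopping-ball argument on each level set of the design density.

## 4 LINKS BELOW THE CRITICAL SMOOTHNESS

### 4.1 A spike that cannot be located

**Proposition 4 (noise-free lower bound).** *For every $\sigma\ge0$ we have $R_n^\star\gtrsim\delta^\kappa$, with a constant independent of $\sigma$.*

The proof (Appendix E) draws $v$ from a Gaussian prior and takes $R^k\asymp1/\delta$. An estimator may learn which observations hit the spike, together with their exact indices. With constant probability, at least half of the dimensions of $v$ are still unmeasured. Summing over the possible sets of hits accounts for what the misses reveal.

### 4.2 Estimation at one amplitude

Fix the integer $\rho$ of Appendix A. An *$N$-piece function* on $\mathbb R^k$ is a sum $\sum_{i\le N}Q_i\mathbf 1_{C_i}$. Here the $C_i$ are half-open axis-parallel boxes, possibly overlapping, and the $Q_i$ are polynomials of degree less than $\rho$.

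**Lemma 1 (approximation in measure).** *Let $\theta>0$. For every $g\in\mathcal G$, $t>0$ and integer $N\ge0$, some $N$-piece function $u$ satisfies*
$$\mathrm{Leb}\{|g-u|>t\}\lesssim t^{-r}(N+1)^{-s/\theta}.$$

Let $\mathcal H_N$ be the countable class of functions $u(W^\top x)$, where $W\in\mathbb Q^{d\times k}$ and $u$ is an $N$-piece function with rational corners and coefficients.

**Proposition 5 (one amplitude).** *Let $\sigma\ge0$, $t>0$, $t\ge10\sigma$ and $N\ge1$. Put $V=(m+N)\log(eN)$. There is an estimator $\hat f_{t,N}$, not depending on $P$, such that for every regression function $f$,*
$$\mathbb E\,P\{|\hat f_{t,N}-f|>2t\}\lesssim\inf_{h\in\mathcal H_N}P\{|f-h|>t/4\}+\frac Vn\Big[1+\frac{\sigma^2}{t^2}\log\Big(e+\frac nV\Big)\Big].$$

Both results are proved in Appendix F. The factor $\sigma^2/t^2$ is what matters: at large amplitudes it suppresses the logarithm in $n/V$.

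### 4.3 The minimax rate

**Theorem 2 (minimax rate for all Besov links).** *Assume (3) and $\sigma>0$. For every $n\ge1$, every $d>k$ and every isotropic log-concave $P$,*
$$R_n^\star\asymp\begin{cases}a_n+\delta\log(e/\delta),&s\ge k/p,\\ a_n+\delta^{\kappa},&k(1/p-1/2)_+<s<k/p.\end{cases}$$
*The constants depend only on $(k,s,p,q,\sigma)$. The upper bound is attained by an estimator that does not use $P$.*

Appendix G assembles the proof. For $s<k/p$, the estimator starts from $\hat f_0$. It then projects its prediction onto intervals centred at $\hat f_{t,N_t}(x)$, for dyadic $t$ up to $\delta^{-1/r}$. The error at a point is controlled by the largest amplitude at which the interval misses $f(x)$.

The same construction treats exact observations.

**Corollary 1 (no noise).** *Let $\sigma=0$ and $s<k/p$. If $p<2$, then $R_n^\star\asymp\delta^\kappa$. If $p\ge2$, then*
$$\delta^\kappa\lesssim R_n^\star\lesssim\delta^\kappa+n^{-2s/k}\log^2(en).$$
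*In particular, for $p=2$ the rate is $\delta^{2s/k}$ whenever $m\ge\log^{k/s}(en)$.*

## 5 RELATED WORK AND DISCUSSION

**Multi-index classes: the closest prior work.** Theorems 3 and 4 of Anonymous (2026) treat Gaussian design with $p=2$, $q\ge1$ and $s>k/2$. They give the entropy and risk orders of our Theorems 1 and 2 in that case, and we reuse their localization of the link entropy. Gaïffas & Lecué (2007) treat single-index models in fixed dimension. Baraud & Birgé (2014), Alquier & Biau (2013) and Steffen (2026) give upper bounds with separate link and direction terms for bounded links. Serdyukova (2026) prices an unknown orientation under pointwise loss. To our knowledge, the power-law subspace cost, its matching upper bound and the critical case are new.

**Unbounded regression functions.** Baraud (2002) observed that random design can produce unusual $L_2$ rates for unbounded Besov functions. Birgé (2004) explained this by the gap between Hellinger and $L_2$ distances. For $p\le2$, the exponent $\kappa$ also governs noiseless recovery from random samples (Krieg et al., 2022). Thus spikes missed by the design are a known obstruction in fixed coordinates, where they cost $n^{-\kappa}$. For $p\ge2$ that cost is below $a_n$. Our result shows that an unknown subspace raises it to exactly $(m/n)^\kappa$, which can dominate for every $p<\infty$.

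**Entropy and minimax risk.** Prasadan & Neykov (2025) show that local entropy determines the minimax risk of a star-shaped class under a moment condition. By Theorems 1 and 2, that conclusion fails for $\mathcal F$ when $s<k/p$ and the term $\delta^\kappa$ dominates. We do not use their theorem.

**Borrowed techniques.** The median-of-three step adapts the classification argument of Aden-Ali et al. (2024). See Rawal & Zhivotovskiy (2026) for its high-probability form, and Asilis et al. (2025) for related agnostic bounds. The pairwise criterion is in the style of Baraud et al. (2017), and the combination of intervals follows an idea of Lepski (1990). Appendix C uses the likelihood argument of Barron & Cover (1991). Appendix D uses a stopping argument of John–Nirenberg type, and Lemma 1 is a wavelet thresholding argument (DeVore, 1998).

**Limitations.** The estimators use $(k,s,p,q,\sigma)$ and are not computationally efficient. The constants are not sharp, and we do not claim that they are uniform as $s\to k/p$. Corollary 1 leaves a gap for $p\ge2$ when $m$ is small. We do not address the multi-block entropy conjecture of Anonymous (2026).

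## APPENDIX ROADMAP

Appendix A states the external results we use. Appendices B–D prove the results of Section 3. Appendix E proves the noise-free lower bound, and Appendix F treats a single amplitude. Appendix G proves Theorem 2 and Corollary 1.

## A EXTERNAL RESULTS

**(F1) Wavelets** (Triebel, 2006, Theorem 1.64). Fix a sufficiently large integer $\rho\ge\max\{1,k/p\}$ and a compactly supported tensor wavelet basis of class $C^\rho$. Write $g=\sum_{j\ge0}g_j$, with $g_j=\sum_\lambda\beta_{j\lambda}\psi_{j\lambda}$. Each $\psi_{j\lambda}$ has the form $\psi(2^jz-\nu)$, where $\nu\in\mathbb Z^k$ and $\psi$ is one of finitely many generators. Scaling functions are included at $j=0$.

The Besov quasi-norm is equivalent to $\|(2^{-j\theta}\|\beta_j\|_{\ell_p})_j\|_{\ell_q}$. The level-$j$ supports lie in cubes of side $\lesssim2^{-j}$ with bounded overlap. Put $\bar p=\max\{p,2\}$ and $s_0=s-k(1/p-1/2)_+>0$. It follows that, for $g\in\mathcal G$,
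$$\|\beta_j\|_{\ell_p}+\|g_j\|_\infty\lesssim2^{j\theta},\quad \mathrm{Lip}(g_j)\lesssim2^{j(1+\theta)},\quad\|g_j\|_{L_p}\lesssim2^{-js},\quad\|g_j\|_{L_{\bar p}}\lesssim2^{-js_0}.\tag{4}$$

**(F2) Dilation and entropy** (Edmunds & Triebel, 1996, Sections 2.3.1 and 3.3). Under (3), $\|g(R\,\cdot)\|_{B^s_{p,q}}\lesssim R^{-\theta}\|g\|_{B^s_{p,q}}$ for $R\ge1$. For every $\eta>0$, the restrictions of $\mathcal G$ to a unit cube have an $\eta$-cover in Lebesgue $L_2$ of log-cardinality $\lesssim\eta^{-k/s}$.

**(F3) Log-concave densities** (Lovász & Vempala, 2007, Theorem 5.14; Kim & Samworth, 2016, Theorem 5). Linear images of log-concave laws are log-concave. There are $c_0,C_0>0$, depending only on $k$, such that every isotropic log-concave density $\varphi$ in dimension at most $2k$ satisfies
$$\varphi(z)\le C_0e^{-c_0|z|}\ \text{ for all }z,\qquad\varphi(z)\ge c_0\ \text{ for }|z|\le c_0 .$$
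In those dimensions, a log-concave vector with covariance $\Sigma$ therefore has density at most $C_0(\det\Sigma)^{-1/2}$. Together with (4), this gives $\sup_{f\in\mathcal F}\|f\|\lesssim1$.

**(F4) Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995, Corollary 2.1). Any $M$ polynomials of degree at most $\rho$ in $D$ real variables take at most $(8e\rho(1+M/D))^D$ sign vectors in $\{-1,0,1\}^M$.

## B WITNESS AND ENTROPY (PROPOSITION 1, THEOREM 1)

*Proof of Proposition 1.* Let $W_v$ have columns $(e_1+v)/\sqrt{1+|v|^2},e_2,\dots,e_k$, where $v$ occupies the last $d'$ coordinates. The link of $f_v$ is $c_wR^\theta\chi_v(Rz)$, with $\chi_v(z)=\chi(\sqrt{1+|v|^2}\,z_1,z_2,\dots,z_k)$. For $|v|\le4$, the functions $\chi_v$ have bounded Besov quasi-norms. By (F2), $f_v\in\mathcal F$ if $c_w$ is small.

The vector $Z_v(X)$ is centred and log-concave, with covariance $\mathrm{diag}(1+|v|^2,1,\dots,1)$. Its density is bounded above for all $v$, and bounded below near zero when $|v|\le4$. This gives (b). It also gives $\|f_v\|^2\asymp R^{2\theta-k}=R^{-k\kappa}$, which completes (a).

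The covariance determinant of $(Z_v(X),\langle v-v',X'\rangle)$ is
$$(1+|v|^2)|v-v'|^2-\langle v,v-v'\rangle^2\ge|v-v'|^2 .$$
Where $f_vf_{v'}\ne0$, we have $|Z_v|\le1/R$ and $|\langle v-v',x'\rangle|\le2/R$. Hence $\langle f_v,f_{v'}\rangle\lesssim R^{-k\kappa}/(R|v-v'|)$. Taking $K$ large proves (c). □

*Proof of Theorem 1(i).* Let $w(z)=C_0e^{-c_0|z|}$, and let $w_\nu$ be its supremum on the cube $\nu+[0,1)^k$. On that cube, use the cover of (F2) with radius $\eta_\nu=\epsilon w_\nu^{-1/4}$. The product of these covers has squared radius at most $\epsilon^2\sum_\nu w_\nu^{1/2}\lesssim\epsilon^2$ in $L_2(w)$. Its log-cardinality is $\lesssim\epsilon^{-k/s}\sum_\nu w_\nu^{k/(4s)}\lesssim\epsilon^{-k/s}$. After doubling the radius, we may take its centres in $\mathcal G$. By (F3), $w$ dominates the density of $W^\top X$ for every $W$ and $P$.

Next split $g\in\mathcal G$ at wavelet level $J$. Isotropy gives $\mathbb E|(W-W')^\top X|^2=\|W-W'\|_F^2$, so by (4),
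$$\|g(W^\top\cdot)-g(W'^\top\cdot)\|\lesssim2^{-Js_0}+2^{J(1+k/2)}\|W-W'\|_F .$$
With $2^{-Js_0}\asymp\epsilon$, it suffices to take a Frobenius net of $\mathrm{St}(d,k)$ at a radius $\eta$ that is a fixed power of $\epsilon$. Such a net exists with at most $(1+2\sqrt k/\eta)^{dk}$ points, and $dk\le(k+1)m$. Combine the two nets and rescale $\epsilon$ by a constant. □

*Proof of Theorem 1(ii).* We construct two families and keep the larger one.

For the first, choose $R$ with $R^{-k\kappa}=c\epsilon^2$, where $c$ is small enough that $\|f_v\|\le\epsilon$. If $\epsilon_0$ is small, then $R\ge K^2$. The unit ball of $\mathbb R^{d'}$ has a $K/R$-separated subset with at least $(R/K)^{d'}\ge R^{d'/2}$ points. By Proposition 1, the corresponding $f_v$ are separated by a multiple of $\epsilon$. Their log-cardinality is $\gtrsim m\log(e/\epsilon)$.

For the second, fix $W$ and choose $j$ with $2^{-js}\asymp\epsilon$. There are $M\asymp2^{jk}$ level-$j$ wavelets with disjoint supports in $\{|z|\le c_0\}$. For small $c$ and $\omega\in\{0,1\}^M$, the links $c2^{-js}\sum_\lambda\omega_\lambda\psi_{j\lambda}$ belong to $\mathcal G$ and are bounded by $\epsilon$. The Varshamov–Gilbert bound supplies $2^{M/8}$ vectors at mutual Hamming distance at least $M/8$. By (F3), the resulting functions are separated by a multiple of $\epsilon$. Finally, $M\asymp\epsilon^{-k/s}$. □

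## C ENTROPY BOUNDS ON THE RISK (PROPOSITION 2)

**Lower bound.** Take $\epsilon^2=c_1\max\{a_n,\delta L\}$ with $c_1$ small. Since $\delta L\le1$, we may assume $\epsilon\le\epsilon_0$.

If $a_n\ge\delta L$, then $n\epsilon^2=c_1a_n^{-k/(2s)}\le c_1\epsilon^{-k/s}$. Otherwise $n\epsilon^2\le c_1mL$. In that case $\delta L\le2\sqrt\delta$ gives $\epsilon^2\le\sqrt\delta$, and so $L\le4\log(e/\epsilon)$. In both cases, $n\epsilon^2\le4c_1H(\epsilon)$.

Each member of the packing in Theorem 1(ii) has Kullback–Leibler divergence at most $n\epsilon^2/(2\sigma^2)$ from the zero function. For small $c_1$, this is at most one quarter of the log-cardinality. By Fano's inequality, every test errs with average probability at least $1/2$. Thus $R_n^\star\gtrsim\epsilon^2$.

**Upper bound.** The claim is trivial if $m>n$. Otherwise, let $\hat f_0$ be the least-squares estimator on the net $\mathcal N$ of Theorem 1(i), with $\epsilon^2=\max\{a_n,\delta\}$. Then $\log|\mathcal N|\lesssim n(a_n+\delta L)$.

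Let $\Lambda_h$ be the likelihood ratio of $h$ to the true $f$, and put $\alpha_h=\int e^{-(h-f)^2/(8\sigma^2)}dP$. Since $\mathbb E\Lambda_h^{1/2}=\alpha_h^n$, Jensen's inequality gives
$$\mathbb E\big[\tfrac12\log\Lambda_{\hat f_0}-n\log\alpha_{\hat f_0}\big]\le\log\mathbb E\sum_{h\in\mathcal N}\Lambda_h^{1/2}\alpha_h^{-n}=\log|\mathcal N| .$$
Comparing $\hat f_0$ with a net point within $\epsilon$ of $f$ gives $\mathbb E\log\Lambda_{\hat f_0}\ge-n\epsilon^2/(2\sigma^2)$. Hence $\mathbb E[-\log\alpha_{\hat f_0}]\lesssim a_n+\delta L$. To finish, note that
$$-\log\alpha_h\ge1-\alpha_h\gtrsim\int\min\{(h-f)^2,1\}\,dP.\qquad\square$$

## D CRITICAL LINKS (PROPOSITION 3)

Here $\theta=0$ and $p<\infty$. The function $h=f_1-f_2$ depends only on the projection onto a subspace of dimension $k'\le2k$. Identify this subspace with $\mathbb R^{k'}$, and let $\varphi$ be the marginal density. We write $|U|$ for volume, and $\mathrm{Var}_U$ for variance under the uniform law on $U$.

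**Step 1 (segments).** Let $I\subset\mathbb R^k$ be a segment of length $\ell$. Each level-$j$ support meets $I$ in length $\lesssim2^{-j}$, and $\|\beta_j\|_{\ell_{\bar p}}\lesssim1$. By bounded overlap, the average of $|g_j|^{\bar p}$ on $I$ is $\lesssim(2^j\ell)^{-1}$. Together with the Lipschitz bound in (4), this gives
$$(\mathrm{Var}_I\,g_j)^{1/2}\lesssim\min\{2^j\ell,(2^j\ell)^{-1/\bar p}\}.$$
The sum over $j$ is bounded uniformly in $\ell$. A linear map sends a segment to a segment or a point. So the wavelet partial sums of $h$ have variance $\lesssim1$ on every segment of $\mathbb R^{k'}$.

**Step 2 (convex bodies).** On a rectangular box of any orientation, the variance is at most the sum of the averaged variances along the $k'$ edge directions (Efron–Stein). Passing to the limit in the partial sums shows that $h$ has variance $\lesssim1$ on every box. By John's ellipsoid theorem, every convex body $U$ lies in a box $U'$ with $|U'|\lesssim|U|$. Therefore
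$$\mathrm{Var}_Uh\le\frac{|U'|}{|U|}\mathrm{Var}_{U'}h\lesssim1.\tag{5}$$
If $U$ contains a ball of radius $c_0$, then $U'$ can be covered by $\lesssim|U'|$ unit balls. By (4), $\int h^2\lesssim1$ on each of them. So in this case
$$\int_Uh^2\lesssim|U|.\tag{6}$$

**Step 3 (stopping balls).** Let $\Omega$ be a bounded convex set containing a ball of radius $c_0$, and let $E=\{x\in\Omega:|h(x)|>1\}$. We claim that $\int_Eh^2\lesssim|E|$. If $|E|\ge|\Omega|/2$, this follows from (6).

Otherwise, consider the ratio $|E\cap B(x,\varrho)|/|\Omega\cap B(x,\varrho)|$. For almost every $x\in E$, it is continuous in $\varrho$ and tends to one as $\varrho\to0$. It is below $1/2$ once $\varrho\ge\mathrm{diam}\,\Omega$. Choose $\varrho_x$ at which it equals $1/2$, and set $U_x=\Omega\cap B(x,5\varrho_x)$.

By convexity, $|U_x|\le5^{k'}|\Omega\cap B(x,\varrho_x)|$. So $|h|\le1$ on a fraction at least $5^{-k'}/2$ of $U_x$. With (5), this bounds the mean of $h$ on $U_x$, and hence
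$$\int_{U_x}h^2\lesssim|U_x|\lesssim|E\cap B(x,\varrho_x)| .$$
Vitali's covering lemma gives disjoint balls $B(x_i,\varrho_{x_i})$ whose fivefold dilates cover almost all of $E$. Summing over them proves the claim. Consequently, $\int_\Omega h^2\lesssim\int_\Omega\min\{h^2,1\}$.

**Step 4 (level sets of the design).** By (F3),
$$\varphi\asymp\min\{\varphi,c_0\}=\int_0^{c_0}\mathbf 1\{\varphi>u\}\,du .$$
For $0<u<c_0$, the set $\{\varphi>u\}$ is bounded, convex, and contains a ball of radius $c_0$. Integrate the conclusion of Step 3 over $u$. □

## E THE NOISE-FREE LOWER BOUND (PROPOSITION 4)

Put $\eta=e^{-5}$ and $R=\max\{K/\eta,(8C_*n/d')^{1/k}\}$. Then $R^k\asymp1/\delta$, and $\pi_0=C_*R^{-k}$ satisfies $n\pi_0\le d'/8$. By Proposition 1(c), there is $\epsilon>0$ with $\epsilon^2\asymp\delta^\kappa$ such that, for every function $h$, the set
$$\mathcal V(h)=\{v:\ |v|\le4,\ \|h-f_v\|<\epsilon\}$$
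has diameter at most $\eta$.

Draw $v\sim N(0,I_{d'}/d')$ independently of the design and noise, and generate the data from $f_v$. Let $S(v)=\{i:|Z_v(X_i)|\le1/R\}$ be the set of hits. By Proposition 1(b) and Markov's inequality, $\mathbb P(|S(v)|>d'/2)\le1/4$.

Fix an estimator $\hat f$ and a deterministic set $S\subset\{1,\dots,n\}$ with $|S|\le d'/2$. Let $\hat f_S$ be the estimator evaluated on the responses $\mathbf 1\{i\in S\}f_v(X_i)+\xi_i$. On the event $S(v)=S$, we have $\hat f=\hat f_S$.

Let $\mathcal A_S$ be the σ-field generated by the design, the noise, any randomization in $\hat f$, and $(\langle v,X_i'\rangle)_{i\in S}$. Both $\hat f_S$ and the event $\{S\subset S(v)\}$ are $\mathcal A_S$-measurable. That event has probability at most $\pi_0^{|S|}$.

Given $\mathcal A_S$, the vector $v$ is Gaussian on an affine subspace of dimension $D\ge d'/2$, with variance $1/d'$ in each direction. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. Bounding the Gaussian density by its maximum therefore gives
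$$\mathbb P\big(v\in\mathcal V(\hat f_S)\mid\mathcal A_S\big)\le\Big(\frac{e\,d'\eta^2}{D}\Big)^{D/2}\le(2e\eta^2)^{d'/4}\le e^{-2d'}.$$
On the event $S(v)=S$ we also have $S\subset S(v)$. Summing over $S$ thus yields
$$\mathbb P\big(v\in\mathcal V(\hat f)\big)\le\frac14+e^{-2d'}\sum_S\pi_0^{|S|}\le\frac14+e^{-2d'+n\pi_0}\le\frac14+e^{-15/8}<0.41 .$$
Also $\mathbb P(|v|>4)\le1/16$. With probability greater than $1/2$, then, $f_v\in\mathcal F$ and $\|\hat f-f_v\|\ge\epsilon$. Hence $R_n^\star\ge\epsilon^2/2$. □

## F ONE AMPLITUDE (LEMMA 1, PROPOSITION 5)

*Proof of Lemma 1.* Since $\theta>0$, we have $p<\infty$. Fix $\Lambda>0$. For each level $j\ge0$ with $2^j\le\Lambda$, set $\tau_j=ct(2^j/\Lambda)^{\theta/2}$.

Discard the terms with $|\beta_{j\lambda}|\le\tau_j$. For each remaining term, put $b=|\beta_{j\lambda}|/\tau_j>1$ and divide its support cube into $\lceil b^{1/\rho}\rceil^k\le2^kb^p$ equal boxes. On each box, replace the term by its Taylor polynomial of degree less than $\rho$. The error is $\lesssim|\beta_{j\lambda}|/b=\tau_j$.

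By bounded overlap, the total uniform error on these levels is $\lesssim\sum_j\tau_j$. This is at most $t/2$ for small $c$. By (4), the number of boxes used is at most
$$2^k\sum_{2^j\le\Lambda}\tau_j^{-p}\|\beta_j\|_{\ell_p}^p\le C_1t^{-p}\Lambda^{\theta p}.$$
Choose $\Lambda$ so that the right side equals $N+1/2$. At most $N$ boxes are then used.

The sum of the remaining levels has $L_p$ quasi-norm $\lesssim\Lambda^{-s}$. It exceeds $t/2$ in absolute value on a set of measure
$$\lesssim t^{-p}\Lambda^{-sp}\asymp t^{-p(1+s/\theta)}(N+1)^{-s/\theta}.$$
Finally, $p(1+s/\theta)=k/\theta=r$. □

*Proof of Proposition 5.* For $n<3$ the bound is trivial. Otherwise, form three disjoint blocks of $n_1=\lfloor n/3\rfloor$ observations. On each block, define
$$\Delta(h,h')=\sum_i\mathbf 1\{|h(X_i)-h'(X_i)|>t\}\,\mathrm{sgn}\big(|Y_i-h(X_i)|-|Y_i-h'(X_i)|\big).$$
Let $\hat h$ be the first minimizer of $\max_{h'\in\mathcal H_N}\Delta(h,h')$ in a fixed enumeration of $\mathcal H_N$. It exists because $\Delta$ takes finitely many values. The estimator $\hat f_{t,N}$ is the pointwise median of the three block estimators.

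Fix $h^*\in\mathcal H_N$. Put $\mu=P\{|f-h^*|>t/4\}$ and $A_h=\{|h-h^*|>t\}$.

**Step 1 (counting patterns).** Let $\Pi(\ell)$ be the largest number of subsets that the $A_h$ cut out of $\ell$ points. A function in $\mathcal H_N$ has $D$ real parameters, where $m+N\le D\lesssim m+N$.

The signs of $2kN\ell$ linear forms in these parameters determine which projected points lie in which boxes. Given that information, each $h(x_i)$ is a polynomial of degree at most $\rho$ in the parameters. The signs of the $2\ell$ polynomials $h(x_i)-h^*(x_i)\pm t$ then determine the subset. Two applications of (F4) give
$$\log\Pi(\ell)\le2D\log\big(8e\rho(1+2kN\ell/D)\big)\lesssim V\log(e+\ell/V).\tag{7}$$
The last step uses that $x\log(1+\ell/x)$ increases in $x$.

**Step 2 (errors on the sample).** Work on one block, and let $I_h=\{i:X_i\in A_h\}$. Let $U$ count the indices with $|f(X_i)-h^*(X_i)|>t/4$. Put
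$$b_i=\mathbf 1\{|\xi_i|>t/4\},\qquad Z=\max_h\sum_{i\in I_h}(4b_i-1).$$
If $i\in I_h$ is not counted by $U$ and $b_i=0$, then $|Y_i-h^*(X_i)|\le t/2<|Y_i-h(X_i)|$. Hence, for every $h$,
$$\Delta(h,h^*)\ge|I_h|-2\sum_{i\in I_h}b_i-2U\ge\tfrac12|I_h|-\tfrac12Z-2U .$$
By antisymmetry, $\max_{h'}\Delta(h^*,h')\le Z/2+2U$. The definition of $\hat h$ gives the same upper bound for $\Delta(\hat h,h^*)$. Therefore $|I_{\hat h}|\le2Z+8U$.

If $\sigma=0$, then $Z=0$. Otherwise, put $\lambda=t^2/(128\sigma^2)\ge\log2$. Then $\mathbb P(b_i=1)\le e^{-4\lambda}$, so $\mathbb Ee^{\lambda(4b_i-1)}\le2e^{-\lambda}\le1$. Conditioning on the design and summing over patterns gives $\mathbb Ee^{\lambda Z}\le\Pi(n_1)$. Thus
$$a:=\mathbb E|I_{\hat h}|\lesssim n\mu+\frac{\sigma^2}{t^2}V\log(e+n/V).\tag{8}$$

**Step 3 (errors within a fixed set).** Fix a Borel set $\Gamma\subset\mathbb R^d$, and let $(\tilde X_i)$ be an independent copy of the block's design. Then
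$$n_1\mathbb E\,P(A_{\hat h}\cap\Gamma)\le2a+\mathbb E\max_h\sum_i\big[\mathbf 1\{\tilde X_i\in A_h\cap\Gamma\}-2\cdot\mathbf 1\{X_i\in A_h\cap\Gamma\}\big].$$
Swap each pair $(X_i,\tilde X_i)$ independently with probability $1/2$. This preserves the law of the maximum. Given the pairs and $h$, the summands are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. In all three cases its exponential moment at $\log(3/2)$ is at most one.

The expected maximum is therefore at most $\mathbb E\log\Pi(\ell_\Gamma)/\log(3/2)$, where $\ell_\Gamma$ counts the $2n_1$ points that fall in $\Gamma$. By (7) and Jensen's inequality, there is $C_2\ge1$ with
$$n_1\mathbb E\,P(A_{\hat h}\cap\Gamma)\le2a+C_2V\log\big(e+n_1P(\Gamma)/V\big).\tag{9}$$

**Step 4 (the median).** Let $\pi(x)=\mathbb P(x\in A_{\hat h})$. For $0<u<1$, apply (9) to $\Gamma=\{\pi>u\}$. Writing $y(u)=n_1P(\Gamma)$, we get
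$$u\,y(u)\le2a+C_2V\log(e+y(u)/V).$$
For $0<\varepsilon\le1$ and $x\ge0$, we have $\log(e+x)\le\varepsilon x+\log(e/\varepsilon)$. With $\varepsilon=u/(2C_2)$, this gives $u\,y(u)\lesssim a+V\log(e/u)$. Consequently,
$$n_1\int\pi^2dP=\int_0^12u\,y(u)\,du\lesssim a+V .$$
If the median differs from $h^*(x)$ by more than $t$, then so do two of the three independent block estimators. This has probability at most $3\pi(x)^2$. Hence
$$\mathbb E\,P\{|\hat f_{t,N}-f|>2t\}\lesssim\mu+(a+V)/n .$$
Insert (8) and take the infimum over $h^*$. □

## G MINIMAX RATE (THEOREM 2, COROLLARY 1)

The lower bounds are Propositions 2 and 4. For the upper bounds, the zero estimator suffices when $m>n$, so assume $\delta=m/n\le1$.

If $s>k/p$, then (4) makes $\mathcal F$ uniformly bounded, and Proposition 2 gives the result. If $s=k/p$, combine Propositions 2 and 3. For the rest of the proof, assume $\theta>0$.

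**Amplitudes.** Put $t_*=\delta^{-1/r}$, $t_0=10\sigma$ and $t_i=2^it_0$. Let $T$ be the first $t_i$ that is at least $t_*$. For each amplitude $t=t_i<t_*$, set
$$N_t=\Big\lceil\min\big\{(t_*/t)^{k/s},\,(n^{1/r}/t)^p\big\}\Big\rceil,\qquad \hat f_t=\hat f_{t,N_t},\qquad\ell_t=\log(et_*/t).$$
Set $\hat f_T=0$.

Both entries in the minimum exceed one. Since $p/r=1-sp/k$, we obtain
$$\log(eN_t)\lesssim\ell_t,\qquad N_t/n\le2t^{-p}n^{-sp/k}.$$

Apply Lemma 1 at amplitude $t/8$, and recall that $W^\top X$ has bounded density. Approximating the real parameters by rational ones gives convergence $P$-almost everywhere, because box boundaries are null. Hence
$$\inf_{h\in\mathcal H_{N_t}}P\{|f-h|>t/4\}\lesssim t^{-r}N_t^{-s/\theta}\le\delta+t^{-p}n^{-sp/k}.$$
The two terms on the right come from the two entries in the minimum. Since $V\ge m$, Proposition 5 now yields
$$t^2\,\mathbb E\,P\{|\hat f_t-f|>2t\}\lesssim(t^2+\sigma^2L)\,\ell_t\,\big(\delta+t^{-p}n^{-sp/k}\big).\tag{10}$$

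Lemma 1 with $N=0$ gives $P\{|f|>t\}\lesssim t^{-r}$. As $r>2$,
$$\int f^2\mathbf 1\{|f|>2T\}\,dP\lesssim T^{2-r}\le\delta^{1-2/r}=\delta^\kappa.\tag{11}$$

**Combination.** At a point $x$, start from the value $\hat f_0(x)$. For $t=t_0,t_1,\dots,T$ in this order, replace the current value by the nearest point of $[\hat f_t(x)-2t,\hat f_t(x)+2t]$. Call the final value $\hat f(x)$.

If an interval contains $f(x)$, projection onto it does not increase the error and leaves an error of at most $4t$. There are three cases:

- Every interval contains $f(x)$. The final error is at most $\min\{|\hat f_0(x)-f(x)|,4t_0\}$.
- The last interval that misses $f(x)$ has $t<T$. The final error is at most $8t$.
- The interval at $T$ misses $f(x)$. Then $|f(x)|>2T\ge|\hat f(x)|$, so the error is at most $2|f(x)|$.

Thus, pointwise,
$$(\hat f-f)^2\le\min\{(\hat f_0-f)^2,16t_0^2\}+64\sum_{t<t_*}t^2\mathbf 1\{|\hat f_t-f|>2t\}+4f^2\mathbf 1\{|f|>2T\}.\tag{12}$$

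**Summation.** By Proposition 2, the first term in (12) contributes $\lesssim a_n+\delta L\lesssim a_n+\delta^\kappa$. The last term is bounded by (11). It remains to sum (10) over the dyadic amplitudes $t<t_*$.

Condition (3) implies $sp/k>2s/(2s+k)$, and $L\le\log(en)$. Together with $\kappa<1$, this gives
$$L^3\big(\delta+n^{-sp/k}\big)\lesssim\delta^\kappa+a_n.\tag{13}$$
Since $t_0$ is a positive constant, $\sum_t\ell_t\lesssim L^2$. The terms of (10) that contain $\sigma^2L$ are therefore covered by (13).

Next, $\sum_tt^b\ell_t\lesssim t_*^b$ for every fixed $b>0$. In particular,
$$\delta\sum_tt^2\ell_t\lesssim\delta t_*^2=\delta^\kappa.\tag{14}$$

The remaining term is $n^{-sp/k}\sum_tt^{2-p}\ell_t$. If $p\ge2$, it is $\lesssim L^2n^{-sp/k}$, which is covered by (13). If $p<2$, we use $1/n\le\delta$ and $\theta+s=k/p$ to obtain
$$n^{-sp/k}\sum_tt^{2-p}\ell_t\lesssim\delta^{\,sp/k-(2-p)\theta/k}=\delta^\kappa.\tag{15}$$
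Therefore $\mathbb E\|\hat f-f\|^2\lesssim a_n+\delta^\kappa$, which proves Theorem 2. □

*Proof of Corollary 1.* The lower bound is Proposition 4. For the upper bound, use the same construction with $t_0=n^{-s/k}$ and $\hat f_0=0$. The first term of (12) is at most $16n^{-2s/k}$. The terms containing $\sigma^2L$ vanish, and (11) and (14) are unchanged.

If $p<2$, then (15) applies. Moreover $\kappa<2s/k$, so $n^{-2s/k}\le\delta^\kappa$.

If $p\ge2$, then $\sum_t\ell_t\lesssim\log^2(en)$, and
$$n^{-sp/k}\sum_tt^{2-p}\ell_t\le n^{-sp/k}t_0^{2-p}\sum_t\ell_t\lesssim n^{-2s/k}\log^2(en).\qquad\square$$
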